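# Deciding Whether Floating-Point Jacobi Iteration Stops Is PSPACE-Complete, Even for Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verified iterative solver comes with *preconditions*: cheap tests on the input which guarantee that the floating-point program will meet its tolerance. Existing preconditions rest on worst-case rounding error bounds and reject many inputs on which the program succeeds. We show that this incompleteness is unavoidable unless P = PSPACE.

We study the Jacobi program verified by Tekriwal et al., in IEEE single, double or quadruple precision, with no cap on the dimension or the number of iterations. Deciding whether it stops is PSPACE-complete for the five-point Poisson matrix in its natural ordering, when the right-hand side and initial vector are inputs and the tolerance is at roundoff level. The same holds for Gauss–Seidel. We then locate the tolerance at which hardness begins for sparse symmetric M-matrices with diagonal dominance margin γ, normalized solution and initial vector zero. If u is the unit roundoff and γ is a power of two between 64u and 1/16, every such system meets the tolerance 1024u/γ, while deciding whether it meets u/(16γ) is PSPACE-complete.

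**Keywords:** Formal Verification · Floating-Point Arithmetic · Jacobi Method · Computational Complexity

## 1 Introduction

Stationary iterations for a sparse system $Ax=b$ usually run inside larger programs, whose authors would like to know in advance that the iteration will succeed. Tekriwal, Appel, Kellison, Bindel and Jeannin [14] give such a guarantee for a C implementation of Jacobi iteration. They prove in Coq that it stops without overflow whenever the input passes a list of tests, which take linear time.

These tests are sufficient but not necessary. Like the classical analyses [8, 15], they treat each rounding error as an unknown small number. Consider a matrix with unit diagonal whose off-diagonal absolute row sums are at most $1-\gamma$. Such an analysis guarantees tolerances down to order $u/\gamma$ relative to the solution, where $u$ is the unit roundoff. The program often does much better. Since IEEE arithmetic is deterministic, one might hope that a finer analysis could say when it does, at least for the matrices we understand best.

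We prove that no efficient analysis can do so, unless P = PSPACE. For the program of [14], in a fixed IEEE format and without caps on dimension or iteration count, we show the following.

- For the five-point Poisson matrix in its natural ordering, a suitable right-hand side and initial vector make the rounding errors carry out any polynomial-space computation. At a tolerance of order $u\|x_0\|$, stopping is PSPACE-complete (Theorem 1).
- For sparse symmetric M-matrices with margin $\gamma$, a power of two in $[64u,1/16]$, and with $x_0=0$, hardness extends to tolerances within an absolute constant factor of the classical bound (Theorem 2).
- On that class, with a polynomial iteration budget, no test is polynomially faster than running the iteration, assuming the Strong Exponential Time Hypothesis (Corollary 2).

The first result runs against a classical fact. If each row sum of a symmetric matrix is rounded only once, an energy function forces the iteration into a cycle of length at most two (Proposition 1). The rounding of *partial* sums destroys this energy function. It lets a grid point respond to a neighbor that does not respond to it, although the two coupling coefficients are equal.

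**Contributions.** Earlier hardness results for rounded linear maps write the computation into the matrix [1, 10]. To our knowledge, ours are the first for a prescribed matrix, and the first to show that a classical rounding error bound marks the onset of computational hardness. The proofs are on paper and have not been machine-checked.

## 2 Overview of the Iteration and Proof Structure

We write $\mathrm{fl}$ for rounding to nearest with ties to even, and $\oplus,\ominus,\otimes$ for the rounded operations. We identify $+0$ with $-0$, and $\|\cdot\|$ is the infinity norm. One step of the program of [14] computes, for each row $i$,

```
s = 0
for each j ≠ i with a_ij ≠ 0, in increasing order:  s = fl(a_ij * x_j + s)
x'_i = fl(1/a_ii) ⊗ (b_i ⊖ s)
r_i  = a_ii ⊗ (x'_i ⊖ x_i)
```

Applied to $x_t$, this gives the next iterate $x_{t+1}$ and the *computed residual* $r_t$. The iteration *stops* at tolerance $\tau$ if $\|r_t\|<\tau$ for some $t$. Deciding this is in PSPACE, since there are $2^{O(n)}$ possible iterates and we can run the iteration with a counter.

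Our hard instances have $\|r_t\|\le16$ throughout. They satisfy either $r_t=0$ for all large $t$, or $\|r_t\|\ge\tau_0$ for all $t$, where $\tau_0\in[u,1]$ is a power of two. The Euclidean test of [14], at tolerance $\tau_0$, therefore gives the same answer as ours. Its sum of squares cannot overflow, because an accumulator equal to $2^9/u$ absorbs every further term.

We reduce from the following problem. The input is a string $w$ and a Boolean circuit $C$ with $|w|$ inputs and outputs. A string is *accepting* if its first bit is 1, and $C$ fixes all accepting strings. We say that $(C,w)$ *accepts* if some $C^k(w)$ is accepting. This problem is PSPACE-complete: let $C$ perform one step of a polynomial-space Turing machine.

A *network* is a directed graph in which each node has one or two predecessors and a *state* in $\{0,1\}$. At each step, all nodes simultaneously take the OR, or the AND, of their predecessors' states. A node with one predecessor counts as an OR node.

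The proof has four steps.

1. Reduce iteration of $C$ to a planar network consisting of one loop with bypasses (Sect. 4).
2. Choose $b$ and $x_0$ so that Jacobi iteration for the Poisson matrix runs this network (Sect. 5).
3. Run a network in a strictly diagonally dominant symmetric system, starting from zero (Sect. 6.1).
4. Amplify one bit of that network into a residual of order $u/\gamma$ (Sect. 6.2).

## 3 Formats and Constants

Fix one of the formats binary32, binary64 and binary128, with $p\in\{24,53,113\}$ significant bits. Put
$$u=2^{-p},\qquad \delta=2u,\qquad P=2^{p-1},\qquad K=32 .$$
Rounding is monotone and odd. For a power of two $q$ in the range that we use, the floats with modulus in $[qP,2qP]$ are exactly the multiples of $q$ in that range.

Let $[x]_q$ be the multiple of $q$ nearest to $x$. Suppose that $F$ is a float, that $|F|$ and $|F+x|$ lie in $[qP,2qP]$, and that there is no tie. Then
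$$F\oplus x=F+[x]_q. \tag{1}$$
Thus a large partial sum selects the grid on which the next summand is rounded.

## 4 Computing with Delay Lines

A *stage* consists of a finite set $T$ of nonnegative integer *delays*, with $0\in T$, and a type, OR or AND. It acts on sets $X\subseteq\mathbb Z$. An OR stage gives $X+T$. An AND stage gives $\{t: t-d\in X\text{ for all }d\in T\}$.

**Lemma 1 (stages).** *From $C$ one can compute in polynomial time a sequence of stages, integers $\ell,\kappa\ge0$, and a polynomial-time encoding of strings $w$ by nonempty sets $X(w)\subseteq[0,\ell]$, with the following properties. The delays, $\ell$ and $\kappa$ are polynomially bounded. The composition $\Theta$ of the stages satisfies*
$$\Theta(X(w))=\begin{cases}\emptyset&\text{if $w$ is accepting,}\\ X(C(w))+\kappa&\text{otherwise.}\end{cases}$$

*Proof.* Represent every wire of $C$ by its value and its complement, so that only AND and OR gates are needed [4]. Arrange the gates in an even number of layers, at least two. The layers act on bit vectors $(s_0,\dots,s_m)$, in which $s_0=s_m=1$ are markers and the other positions hold wires or zeros. Every layer can be written as
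$$s'_j=s_0\wedge s_m\wedge\bigvee_{i\in I_j}s_i\wedge\bigvee_{i\in I'_j}s_i\qquad(0\le j\le m) \tag{2}$$
for suitable index sets $I_j,I'_j$. In the first layer, let both markers copy the complement of the first bit of $w$. In later layers, let them copy $s_0$. An accepting string is then mapped to the zero vector, and any other string $w$ to the representation of $C(w)$.

We implement (2) by two stages. Let $\{a,a'\}=\{m+1,m+2\}$, and encode the input of the layer by $X=\{ai:s_i=1\}$. Put $R=(a+a')m$ and $E=4R$, and define
$$T_0=\{a'j\},\qquad T_1=\{a'j-ai:i\in I_j\},\qquad T_2=\{a'j-ai:i\in I'_j\},$$
where $j$ ranges over $0,\dots,m$. Each set $X+T_l$ lies in $[-R,R]$.

First apply the OR stage with delays $T_0\cup(E+T_1)\cup(2E+T_2)$, and call the result $Y$. Then apply the AND stage with delays $\{0,E,2E-am,2E\}$. Its output contains $y+2E$ exactly when $y$, $y+am$, $y+E$ and $y+2E$ all lie in $Y$. This forces $|y|\le R$, so it is equivalent to
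$$y,\ y+am\in X+T_0,\qquad y\in X+T_1,\qquad y\in X+T_2 .$$

Suppose $y=ai+a'j$ and $y+am=ai'+a'j'$. Then $a$ divides $j'-j$, so $j'=j$, and hence $i=0$ and $i'=m$. The first condition therefore says that $s_0=s_m=1$ and $y=a'j$ for some $j$. Likewise, $a'j=ai+a'j'-ai'$ forces $j'=j$ and $i'=i$. So the other two conditions are the two disjunctions in (2).

The output is thus $\{a'j:s'_j=1\}+2E$. Exchange $a$ and $a'$ at each layer. After an even number of layers we are back in the original encoding. ∎

We now draw these stages as a network whose nodes are cells of the square grid and whose arcs join adjacent cells (Fig. 1).

```
 *─────────────────←─────────────────┐
 ↓                                   ↑
 └──→──S───S──→──G───G────S──→──G──→─┘
       │   └──→──┘   │    │     │
       └──────→──────┘    └──→──┘
```
**Fig. 1.** A loop with two stages. S: splitter; G: gate; ∗: probe.

Start with the boundary of a rectangle of height 4 and width $\lambda\equiv3\pmod4$, oriented counterclockwise. Lengths count arcs, and the left side is column 0. The upper left corner is the *probe*.

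Place the stages in order along the bottom side. For a stage with nonzero delays $d_1<\dots<d_k$, mark $k$ *splitters* in columns $\equiv0\pmod 4$, followed by $k$ *gates* in columns $\equiv3\pmod 4$. Keep all marked cells at distance at least 7 from one another and from the corners.

Counting outward from the middle of the stage, join the $i$th splitter to the $i$th gate by a *bypass*. It runs down for $4d_i$ arcs, then right, then up. The gates have the type of their stage, and every other cell has one predecessor. Parallel segments are at distance at least 4.

Let $\mu$ be the sum of the largest delays of the stages, and take $\lambda>8(\ell+\mu)$, of polynomial size. Let $\Lambda=2\lambda+8$ be the perimeter. Initially, the cell $8t$ places to the right of the probe has state 1 for each $t\in X(w)$, and all other states are 0.

**Lemma 2 (loop).** *The probe has state 1 exactly at the times*
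$$k(\Lambda+8\kappa)+8X(C^k(w)),$$
*for those $k\ge0$ such that none of $w,\dots,C^{k-1}(w)$ is accepting. If $(C,w)$ accepts, all states are eventually 0.*

*Proof.* The $i$th bypass of a stage is $8d_i$ arcs longer than the straight route between its ends. So the set $\Pi$ of times at which the probe has state 1 satisfies
$$\Pi=8X(w)\cup(\Theta_8(\Pi)+\Lambda),$$
where $\Theta_8$ is $\Theta$ with all delays multiplied by 8. This equation determines $\Pi$ by induction on time.

Whether $t\in\Theta_8(\Pi)$ depends only on $\Pi\cap[t-8\mu,t]$, and requires this set to be nonempty. The groups of times in the statement are more than $8\mu$ apart. Hence $\Theta_8$ acts on each group separately, and Lemma 1 shows that their union solves the equation.

Removing the probe leaves an acyclic network. So once the probe stays at 0, every state becomes 0. ∎

## 5 Delay Lines in the Poisson Grid

Let $A$ be the five-point Poisson matrix on an $M\times M$ grid numbered row by row. It has 4 on the diagonal and $-1$ for adjacent cells. The neighbors of a cell are summed in the order north, west, east, south, so a Jacobi step is
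$$S=((x_N\oplus x_W)\oplus x_E)\oplus x_S,\qquad x'=(b\oplus S)/4. \tag{3}$$
Missing neighbors count as zero, and the division will always be exact.

Place the network of Sect. 4 in the grid with a margin of at least three cells. Its cells are *active*. An inactive cell with an active neighbor is a *wall*, and all remaining cells are *bulk*. The inactive cells will hold constants.

A wall on the inside of a right angle has two active neighbors, and we call it *shared*. Any other wall has exactly one active neighbor. By the spacing of the segments, its neighbor on the opposite side is bulk.

### 5.1 Letters and Walls

Interior cells of vertical segments are called *vertical*. Every cell of a horizontal segment, including its two ends, receives a letter 4, 8 or L. Each horizontal segment has length $4k+3$ for some $k\ge1$, with $k\ge2$ for the top side. In the direction of travel, its letters are
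$$88\mathrm L\,(4488)^k\,\mathrm L\quad\text{(rightward segments)},\qquad (4488\mathrm L)^2(4488)^{k-2}\,44\quad\text{(top side)}.$$

A gate is thus the first cell of a pair 44, and a splitter is the second. The upper end of every vertical segment has letter 4 and has exactly one horizontal neighbor with letter 4.

The inactive cells receive the following values.

1. Bulk cells hold $256P$.
2. The walls beside the vertical cells of a segment hold $-10P$ on one side and $14P$ on the other. The value $-10P$ goes on the side of the neighbor with letter 4 just mentioned.
3. Suppose a lettered cell shares a wall with a vertical cell. If its letter is 8, its opposite wall holds the other of the values $14P$ and $-10P$. If its letter is 4, the shared wall is to its south and holds $-10P$, and its north wall holds $7P$.
4. For every other cell with letter $q\in\{4,8\}$, the north wall holds $qP$. At a lower left corner, which has no north wall, the west wall holds $8P$.
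5. All remaining walls, including those of L cells, hold 0.

We say that a cell with letter $q$ *hears* each active neighbor *on grid $q$*. A vertical cell hears its north neighbor on grid 8 and its south neighbor on grid 4.

**Lemma 3 (neighbor sums).** *Let the inactive cells hold these values and the active cells hold values in $[K,K+6]$. At an active cell that is not an L cell,*
$$S=B+\sum_d[x_d]_{q(d)}, \tag{4}$$
*provided that none of these roundings is a tie. Here $d$ ranges over the active neighbors, and $q(d)$ is the grid on which $d$ is heard. The constant $B$ is $4P$, $8P$ or $-3P$, and it is $8P$ only for cells with letter 8.*

*Proof.* At a vertical cell, adding the west wall rounds $x_N$ on grid 8, by (1). Adding the east wall gives $4P+[x_N]_8$ exactly. Then $x_S$ is rounded on grid 4.

At a cell with letter $q$, the first addition involves a wall that selects grid $q$. This wall holds $4P$ or $7P$ if $q=4$, and $8P$, $14P$ or $-10P$ if $q=8$. So (1) applies to every active neighbor. Under rule 4 we get $B=qP$. Under rule 3 the south wall is added last, exactly, and we get $B=4P$ for letter 8 and $B=-3P$ for letter 4. ∎

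### 5.2 One-Way Signals

The rounding boundaries of grid 4 are the numbers $\equiv2\pmod4$, and those of grid 8 are the numbers $\equiv4\pmod8$. A value that moves slightly across a boundary of one grid is therefore invisible on the other.

**Lemma 4 (thresholds).** *Every active cell can be given a threshold $\theta\in\{2,4\}$ so that its successors hear it on grid $2\theta$ and its predecessors hear it on the other grid. Neighbors with letter L are exempt from this requirement. Gates, L cells, predecessors of L cells and upward vertical cells have $\theta=2$.*

*Proof.* For cells on vertical segments, including their ends, the definitions give the following table.

| Cell | Predecessors hear it on | Successors hear it on | θ |
|---|---|---|---|
| downward vertical cell | 4 | 8 | 4 |
| upward vertical cell | 8 (or exempt) | 4 | 2 |
| splitter or left corner | 4 | 8 | 4 |
| gate or right corner | 8 | 4 | 2 |

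Every other cell has two active neighbors, both horizontal. In the words above, these neighbors have different letters. If the successor has letter $q\in\{4,8\}$, take $\theta=q/2$; this gives $\theta=2$ for L cells. If the successor is an L cell, the predecessor has letter 8, and we take $\theta=2$. ∎

We now define the *legal values* of an active cell. A cell other than an L cell hears all its predecessors on the same grid $q$. Put $h=3/2$ for an AND gate and $h=1/2$ otherwise. The legal values are
$$K+\theta+\frac q4(\nu-h), \tag{5}$$
where $\nu$ is an integer between 0 and the number of predecessors. The legal values of an L cell are
$$K+2+\frac{4\sigma+2\sigma'-3}{8},\qquad\sigma,\sigma'\in\{0,1\}. \tag{6}$$

A legal value $x$ *represents* state 1 if $x>K+\theta$, and state 0 otherwise. Gates have $q=4$, so in all cases $0<|x-K-\theta|\le3/2$. If $x$ represents $\sigma$, it follows that
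$$[x]_{2\theta}=K+2\theta\sigma,\qquad [x]_8=K\ \text{ if }\theta=2,\qquad [x]_4=K+4\ \text{ if }\theta=4, \tag{7}$$
with no ties. A vector is *legal* if its active cells hold legal values and its inactive cells hold their assigned values.

**Lemma 5 (simulation on the grid).** *There is a floating-point vector $b$, computable in polynomial time from the layout, such that (3) maps legal vectors to legal vectors and performs one step of the network on the represented states. The new vector depends only on the old states.*

*Proof.* We choose $b$ cell by cell.

*Active cells other than L cells.* By Lemma 4, (4) and (7), we have $S=B+S_0+q\nu$. Here $\nu$ is the number of predecessors in state 1, and $S_0$ is a constant multiple of 4 in $[2K,3K+12]$. Put
$$\beta=4(K+\theta)-qh-S_0,\qquad b=\beta-B.$$
Then $0<\beta<128$. Moreover $\beta$ is even, and it is a multiple of 4 if $q=8$. If $B=4P$ or $B=-3P$, then $|b|\in[2P,4P]$. If $B=8P$, then $q=8$ and $|b|\in[4P,8P]$. In each case $b$ is a float. The sum $b+S$ is four times (5), so it is computed exactly. The new state is 1 exactly when $\nu>h$, as required.

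*L cells.* The walls are zero, so $S$ is the exact sum of the two active neighbors. The predecessor has letter 8, and its two legal values differ by 2. The successor is either an upward vertical cell or a cell with letter 4 that is not a gate, so its two legal values differ by 1.

Hence $S=S_0+2\sigma+\sigma'$, where $\sigma$ and $\sigma'$ are the states of the predecessor and successor, and $S_0$ is a constant multiple of $1/2$ below 128. The choice $b=4K+13/2-S_0$ gives (6) exactly, and this value represents $\sigma$.

*Bulk cells.* All partial sums are multiples of $P$ of modulus at most $1024P$, so they are exact. Take $b=1024P-S$.

*Unshared walls.* Let the wall hold $\omega$, and let $\Sigma$ be the exact sum of its three inactive neighbors. Each partial sum is the sum of the inactive terms added so far, plus a remainder coming from the active term. The active term lies in $[32,38]$.

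Until a bulk term is added, the partial sums have modulus below $32P$. The spacing of floats is then at most 16, so the remainder, once present, stays in $[32,48]$. When both a bulk term and the active term have been added, the partial sum exceeds $128P$. The spacing is then at least 128, and the remainder is rounded away. Thus $S=\Sigma$, and $b=4\omega-\Sigma$ keeps the wall constant.

*Shared walls.* Let the wall hold $\omega\in\{14P,-10P\}$. Let $f$ and $g$ be the values of its lettered and vertical neighbors. Both lie in $[K+1,K+5]$. There are three cases.

- At the upper end of a vertical segment, the summands are $f$, then $g$ and 0 in some order, then $\omega$. The sum $f+g$ is exact and is then rounded on grid 8. So $S-\omega-2K\in\{0,8\}$.
- At a lower left corner, the summands are $\omega,g,0,f$. Both active terms are rounded on grid 8. The cell holding $f$ precedes an L cell, so $[f]_8=K$. Again $S-\omega-2K\in\{0,8\}$.
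- At a lower right corner, the summands are $\omega,8P,g,f$. Both active cells have $\theta=2$, so $f,g\in[K+1,K+3]$. They are rounded on grid 16 if $\omega=14P$, and on grid 1 if $\omega=-10P$. So $S-\omega-8P-2K\in[0,6]$.

Take $b=3\omega-2K$ in the first two cases and $b=3\omega-8P-2K$ in the third. These are multiples of 32 of modulus below $64P$, hence floats. In each case $b+S\in[4\omega,4\omega+8]$. The spacing at $4\omega\in\{56P,-40P\}$ is 32, so $b\oplus S=4\omega$ and the wall stays constant. ∎

## 6 Diagonally Dominant Systems: Amplifying One Rounding Error

We turn to the setting of the convergence theorem in [14], with strict diagonal dominance and $x_0=0$. Fix a power of two $\gamma$ with $64u\le\gamma\le1/16$.

**Definition 1.** *The class $\mathcal D_\gamma$ consists of the floating-point systems $(I-G)x=b$ such that:*

- *$G$ is symmetric and nonnegative, with zero diagonal and at most five nonzeros per row;*
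- *$\|G\|\le1-\gamma$;*
- *the exact solution satisfies $\|x^*\|\le17$.*

The last condition fixes the scale. For these systems, a Jacobi step accumulates the terms $G_{ij}x_j$ by fused multiply-adds and then adds $b_i$.

### 6.1 Running a Network from Zero

Convert $C$ to a monotone circuit as in Lemma 1. Insert copy nodes so that the circuit has $\Delta\ge3$ levels, all arcs join consecutive levels, and each node has at most three neighbors once the following arcs are added. Let the inputs copy the outputs, and attach a node $o$ that copies the first bit. Initialize every node to its value in the evaluation of $C(w)$.

At time $t$, the inputs hold $C^{\lceil t/\Delta\rceil}(w)$. If $(C,w)$ accepts, the network comes to rest with $o$ in state 1. Otherwise $o$ always has state 0.

Give each node $i$ a color $c_i\in\{0,2,4,6\}$, with different colors for neighbors. Put $h_i=3/2$ for AND nodes and $h_i=1/2$ for OR nodes. Node $i$ has an unknown with legal values
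$$x_i=1+\delta(c_i+\nu_i),\qquad \nu_i\in\{0,1,2\},$$
which represents state 1 when $\nu_i>h_i$. Let $\nu_i^0$ be the number of predecessors of $i$ if its initial state is 1, and 0 otherwise. Set $b_i=1+\delta(c_i+\nu_i^0)$. For each arc $j\to i$, set
$$G_{ij}=G_{ji}=g_j:=u\,(1-\delta(c_j+h_j)),$$
which is a float.

For a legal $x_k$, the product $g_jx_k$ lies in $(0,2u)$, and
$$\operatorname{sign}(g_jx_k-u)=\operatorname{sign}(c_k+\nu_k-c_j-h_j). \tag{8}$$
Indeed, the first-order term of $g_jx_k/u-1$ has modulus at least $\delta/2$, and the second-order term has modulus at most $60\delta^2$.

When this product is added to an accumulator in $[3/2,7/4]$, it contributes $\delta$ if the sign in (8) is positive, and 0 otherwise. In row $i$, a predecessor therefore contributes $\delta$ exactly when its state is 1. A successor $k$ contributes $\delta$ exactly when $c_k>c_i$, whatever its state. Let $e_i$ be the number of successors with $c_k>c_i$, and put $k_i=e_i+\nu_i^0\le3$.

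To supply the accumulator, give node $i$ three further unknowns $\alpha_i^+,\alpha_i^-,\alpha_i^0$, with right-hand sides $16,-16,-1$. Their symmetric couplings are
$$G(i,\alpha_i^+)=G(\alpha_i^0,\alpha_i^+)=G(\alpha_i^0,\alpha_i^-)=\tfrac3{32},\qquad G(i,\alpha_i^-)=\tfrac3{32}+\tfrac{k_i\delta}{16}.$$
Finally, add two unknowns $y$ and $z$, with
$$G(y,z)=\rho:=1-2\gamma,\qquad G(y,o)=g:=g_o/2.$$
Their right-hand sides are chosen in Sect. 6.2. Number all the $\alpha_i^+$ first, then $z$, and number all the $\alpha_i^-$ last.

**Lemma 6 (simulation from zero).** *Start from $x_0=0$, and suppose that $|y_t|\le1$ at all earlier times. Then at time $t\ge1$ the unknowns $\alpha$ equal their right-hand sides, and the node unknowns are legal and represent the network at time $t-1$. For $t\ge2$, their values depend only on the preceding states.*

*Proof.* The claim holds for $t=1$ because $x_1=b$. Assume that it holds at time $t$.

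In row $i$, the first term sets the accumulator to $3/2$. The neighbors add $\delta(\nu+e_i)$, where $\nu$ is the number of predecessors in state 1. In row $o$, the extra term $gy$ has modulus below $u/2$ and is absorbed. The last term subtracts $3/2+k_i\delta$ exactly. Adding $b_i$ gives $1+\delta(c_i+\nu)$.

The sum in row $\alpha_i^0$ is $3/2-3/2=0$. In rows $\alpha_i^\pm$, the exact sum has modulus at most $\frac3{32}\cdot8\delta+\frac{3\delta}{16}(1+8\delta)<\delta$, and the computed sum has modulus below $2\delta$. The floats next to $\pm16$ are at distance at least $8\delta$, so this sum is absorbed. ∎

### 6.2 The Amplifier

Choose a float $\zeta\in[3/4,7/8]$ with
$$\mathrm{fl}(\rho\zeta)=\mathrm{fl}(\rho(\zeta-u)). \tag{9}$$
Such a float exists. On this interval the values $\mathrm{fl}(\rho z)$ are nondecreasing multiples of $u$ that span at most $\rho/8+u<1/8$, so two consecutive floats have the same image. Set $b_z=\zeta$ and $b_y=-(\mathrm{fl}(\rho\zeta)+u)$.

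Let $\xi_t$ be the value of node $o$ at time $t$. Then $z_0=0$, $z_1=\zeta$ and $z_{t+2}=\Psi(z_t,\xi_t)$, where
$$\Psi(z,\xi)=\zeta\oplus\mathrm{fl}(\rho y),\qquad y=b_y\oplus\mathrm{fl}\big(\mathrm{fl}(\rho z)+g\xi\big).$$
The map $\Psi$ is nondecreasing in both arguments. The odd iterates of $z$ start at $\zeta$, and the even iterates approach it from below. Node $o$ decides whether they meet.

**Lemma 7 (amplifier).** *We have $0\le z_t\le\zeta$ and $|y_t|\le1$ for all $t$. If $o$ always has state 0, then $|z_{t+1}-z_t|\ge u/(16\gamma)$ for all $t$. If $o$ has state 1 from some time on, then $(y_t,z_t)$ reaches $(0,\zeta)$ within $O(1/u)$ further steps and stays there.*

*Proof.* First let $z=\zeta-du$, for an integer $0\le d\le1/(8u)$. Then $\rho z\in[35/64,7/8]$, where the spacing of floats is $u$. Define
$$F(d)=\big(\mathrm{fl}(\rho\zeta)-\mathrm{fl}(\rho z)\big)/u .$$
This integer increases in steps of 0 or 1, and $F(d)\ge\rho d-1$. By (9), $F(0)=F(1)=0$.

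Let $\xi$ be legal and represent $\sigma$. By (8), the term $g\xi$ contributes $u\sigma$. Hence
$$y=-eu,\qquad e=F(d)+1-\sigma,\qquad \zeta-eu\le\Psi(z,\xi)\le\zeta .$$
This has three consequences.

(i) If $\sigma=1$, then $\Psi(\zeta,\xi)=\zeta$, and $\Psi(z,\xi)\ge z+u$ for $d\ge1$.

(ii) If $\sigma=0$, then $\Psi(\zeta-u,\xi)\ge\zeta-u$.

(iii) Let $\sigma=0$ and $d=D:=1/(8\gamma)$. Then $F(D)\ge D-5/4$, so $e\ge D$. Therefore
$$\Psi(\zeta-Du,\xi)\le\mathrm{fl}\big(\zeta-(D-\tfrac14)u\big)=\zeta-Du.$$

Now let $z\in[0,\zeta]$, and let $\xi$ be legal or zero. We have $|b_y+\rho\zeta+g\xi|\le3u/2$. The five roundings in $\Psi$ act on numbers of modulus below 1, so each has error at most $u/2$. Hence $|y|\le1$ and $\Psi(z,\xi)\ge\zeta-\rho^2(\zeta-z)-4u$. This gives a fourth consequence.

(iv) If $\zeta-z\ge1/8$, then $\Psi(z,\xi)\ge z+\gamma/4-4u\ge z+u$.

By (i), (iv) and monotonicity, $\Psi$ maps $[0,\zeta]$ into itself. The first claim follows by a joint induction with Lemma 6.

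Suppose that $o$ always has state 0. The initial value $\xi_0=0$ lies below every legal value. By (ii), (iii) and monotonicity, $z_t\ge\zeta-u$ for odd $t$ and $z_t\le\zeta-Du$ for even $t$. Since $D\ge2$, the difference is at least $Du/2=u/(16\gamma)$.

Suppose instead that $o$ has state 1 from some time on. By (i) and (iv), each of the two subsequences then gains at least $u$ per application of $\Psi$ until it equals $\zeta$. At that point $y=0$. ∎

The system belongs to $\mathcal D_\gamma$. Rows $y$ and $z$ of $G$ sum to at most $\rho+u/2\le1-\gamma$, and the other rows sum to less than $1/4$. To bound the solution, let $v$ equal $b$ except that $v_y=0$. Inspection of the rows gives $\|b+Gv-v\|\le8u$. Hence $\|x^*\|\le16+8u/\gamma\le17$.

## 7 The Main Theorems

**Theorem 1 (Poisson problem).** *From $(C,w)$ one can compute in polynomial time a grid size $M$ and floating-point vectors $b$ and $x_0$, with $\|x_0\|=128/u$, such that Jacobi iteration for the naturally ordered five-point Poisson matrix neither overflows nor underflows, and:*

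- *if $(C,w)$ accepts, then $r_t=0$ for all large $t$;*
- *otherwise, $\|r_t\|\ge1$ for all $t$.*

*Here $M$ and $b$ depend only on $C$. In particular, deciding whether the iteration stops at tolerance $u\|x_0\|/128$ is PSPACE-complete.*

*Proof.* Take $b$ from Lemma 5, and let $x_0$ be a legal vector representing the initial states of Sect. 4. All nonzero numbers that occur have modulus between $1/8$ and $2^{11}P$.

If $(C,w)$ accepts, all states are eventually 0 by Lemma 2. By Lemma 5 the iterates are then eventually constant.

Otherwise the probe takes both states infinitely often, so no iterate is a fixed point. Distinct legal values of a cell differ by at least $1/4$, and $r_t=4(x_{t+1}-x_t)$ exactly. Hence $\|r_t\|\ge1$. ∎

**Corollary 1 (long runs; Gauss–Seidel).** *In the setting of Theorem 1, there are a constant $c>0$ and inputs with arbitrarily large $M$ on which the iteration stops, but only after $2^{M^c}$ steps. Theorem 1 also holds for Gauss–Seidel, that is, for the same row computation performed in place.*

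*Proof.* For the first claim, let $C$ increment a binary counter whose top bit is the accepting bit, and start at zero. Then $M$ is polynomial in $|w|$. By Lemma 2, the probe keeps changing for at least $2^{|w|-1}$ steps.

For the second claim, define $\hat x_k(i,j)=x_{2k+i+j}(i,j)$, where $(i,j)$ denotes a grid cell. This value is computed from the north and west neighbors in $\hat x_k$, and from the east and south neighbors in $\hat x_{k-1}$. So $(\hat x_k)$ is, bit for bit, the Gauss–Seidel sequence starting at $\hat x_0$. We can compute $\hat x_0$ with $2M$ Jacobi steps.

Place the probe at a cell with $i+j$ even. All times listed in Lemma 2 are even, so the proof of Theorem 1 applies to $(\hat x_k)$. ∎

In exact arithmetic, Jacobi iteration meets the same tolerance on these inputs within $O(M^2\log M)$ steps.

**Theorem 2 (tolerance threshold).** *Let $\gamma$ be a power of two in $[64u,1/16]$. Consider Jacobi iteration from $x_0=0$ on systems in $\mathcal D_\gamma$.*

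*(a) If $\tau\ge1024u/\gamma$, the iteration always stops, within $O(\gamma^{-1}\log(1/u))$ steps.*

*(b) If $0<\tau\le u/(16\gamma)$, deciding whether it stops is PSPACE-complete. This remains true under the promise that either $r_t=0$ for all large $t$, or $\|r_t\|\ge u/(16\gamma)$ for all $t$.*

*Proof.* Part (a) is the classical argument [8, 14]. Each row involves at most six roundings, so
$$\|x_{t+1}-Gx_t-b\|\le7u(\|x_t\|+34). \tag{10}$$
Here we used $\|b\|\le34$, and the slack in the constant covers underflow. Put $\epsilon_t=\|x_t-x^*\|$. Since $7u\le\gamma/8$, we obtain $\epsilon_{t+1}\le(1-7\gamma/8)\epsilon_t+357u$. Therefore
$$\epsilon_t\le17(1-7\gamma/8)^t+408u/\gamma .$$
In particular, nothing overflows. For $t\ge\frac8{7\gamma}\ln(1/u)$ we have $\epsilon_t\le410u/\gamma$, and hence $\|r_t\|\le(1+u)\,820u/\gamma<\tau$.

For (b), use the system of Sect. 6. If $(C,w)$ accepts, Lemmas 6 and 7 show that the iterates become constant. Otherwise, Lemma 7 and monotonicity of rounding show that the $z$ component of every $r_t$ has modulus at least $u/(16\gamma)$. ∎

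For example, in double precision with $\gamma=2^{-27}$, the tolerance $2^{-16}$ is always met, while the question is PSPACE-complete at $2^{-30}\approx10^{-9}$. The promise in (b) means that even a precondition required to accept only the inputs that reach a *zero* residual cannot be both sound and polynomial-time, unless P = PSPACE. Nor can all these inputs have polynomial-size, efficiently checkable proofs of stopping, unless NP = PSPACE.

*Remark 1.* For $\gamma\le2^{-14}$, the hardness does not depend on how the residual is evaluated. Our instances have $\|x_t\|\le16$. By (10), the exact residual $b-Ax_t$ is within $350u$ of $x_{t+1}-x_t$. So the exact test $\|b-Ax_t\|<u/(32\gamma)$ also separates the two cases.

Programs usually have an iteration budget, and one can then decide the question by running them. The next result shows that this is essentially optimal. The Strong Exponential Time Hypothesis (SETH) states that for each $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$ [9]. Its nondeterministic version (NSETH) asserts the same for nondeterministic algorithms recognizing unsatisfiability [2].

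**Corollary 2 (bounded budgets).** *Fix $\gamma$ and $\tau$ as in Theorem 2(b), and rationals $\alpha,\eta>0$. Under SETH, no algorithm decides in time $O(n^{1+\alpha-\eta})$ whether a system in $\mathcal D_\gamma$ with $n$ unknowns stops within $n^\alpha$ steps from zero. Under NSETH, no nondeterministic algorithm recognizes the systems that do so in that time.*

*Proof.* Given a $k$-CNF formula on $N$ variables, let $m=2^{\lceil N/(1+\alpha)\rceil}$. Let $C$ consist of $m$ processors, each using a counter to test its own $2^N/m\le m^\alpha$ assignments. The accepting bit is set when all processors have finished without finding a satisfying assignment.

With bounded fan-in and fan-out, $C$ has size $mN^{O(1)}$ and depth $N^{O(1)}$. The system of Sect. 6 therefore has $mN^{O(1)}$ unknowns and can be built in that time. It stops within $m^\alpha N^{O(1)}$ steps if the formula is unsatisfiable, and otherwise it never stops.

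Pad the system with equations $x_i=0$ until $n^\alpha$ exceeds this number of steps. Then $n^{1+\alpha}=2^NN^{O(1)}$, and both claims follow. ∎

Finally, we record that the rounding of partial sums is essential. The proof is the energy argument of Goles and coauthors [5, 6], adapted to floats.

**Proposition 1 (one rounding per sum).** *Let $A$ be symmetric with positive diagonal, and suppose that $s$ in each row is the correctly rounded exact sum. If no overflow occurs, then $x_{t+2}=x_t$ for all $t\ge c\,\mathrm{nnz}(A)$, where $c$ depends only on the format.*

*Proof.* Let $H$ be the negative of the off-diagonal part of $A$. Then $x_{t+1,i}=\phi_i((Hx_t)_i)$, where $\phi_i$ is nondecreasing once infinite values are clipped. Let $v_0<\dots<v_m$ be the finite floats, and let $\eta$ be the least positive one.

The possible values $z$ of $(Hx)_i$ are multiples of $\eta^2$. Choose odd multiples $\theta_{il}$ of $\eta^2/2$ such that $\phi_i(z)\ge v_l$ exactly when $z>\theta_{il}$. They can be bounded by a constant times the number of nonzeros in row $i$. Define
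$$\psi_i(v_l)=\sum_{j=1}^{l}\theta_{ij}(v_j-v_{j-1}).$$
Then $\phi_i(z)$ minimizes $\psi_i(v)-zv$ over the floats $v$, and every other float gives a value larger by at least $\eta^3/2$. By symmetry of $H$, the energy
$$E_t=-x_t^{\mathsf T}Hx_{t-1}+\sum_i\big(\psi_i(x_{t,i})+\psi_i(x_{t-1,i})\big)$$
satisfies $E_{t+1}\le E_t-\eta^3/2$ unless $x_{t+1}=x_{t-1}$. Since $|E_t|=O(\mathrm{nnz}(A))$, the claim follows. ∎

The constant $c$ is enormous, but it is independent of the input. For the one-dimensional Poisson matrix, the program of Sect. 2 rounds each sum only once. So stopping is decidable in polynomial time in one dimension, and is PSPACE-complete in two.

## 8 Related Work

**Rounding errors in stationary iterations.** Woźniakowski [15] and Higham and Knight [8] bound the attainable error and residual in the standard model of floating-point arithmetic. Tekriwal et al. [14] add underflow, overflow and a machine-checked link to C code. Theorem 2(a) is an instance of this theory. The stalling of a rounded contraction near its fixed point, which our amplifier exploits, is familiar from digital filters [13].

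**Rounded linear dynamical systems.** The closest earlier result is due to Baier et al. [1]. They prove that point-to-point reachability is PSPACE-complete for hyperbolic linear maps rounded to a fixed grid. Lefaucheux et al. [10] prove undecidability for floating-point rounding with unbounded exponents. Both reductions encode a program in a nonsymmetric matrix and round once per matrix–vector product. Proposition 1 explains why a symmetric matrix in a fixed format needs a different mechanism. Foerster [3] and Murphy [11] demonstrated that floating-point rounding lets specially designed linear programs compute nonlinear functions.

**Symmetric networks.** The period-two property of symmetric threshold networks is due to Goles and Olivos [6]. Symmetric networks can perform polynomial-space computations if they are allowed exponentially large weights [12] or a designed block-sequential update schedule [7]. Neither resource is available in Theorem 1, where the graph is a square grid, all couplings are equal and the updates are simultaneous.

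## 9 Conclusion and Future Work

For the verified Jacobi program, preconditions cannot be sound, complete and efficient at once unless P = PSPACE, even on the Poisson matrix. On the class $\mathcal D_\gamma$, the classical bound identifies, up to a constant factor, the tolerance below which this obstruction appears. These are worst-case results, and they leave several questions open.

Our Poisson instances use a **designed initial vector** and a tolerance at roundoff level. We do not know whether that problem remains hard from $x_0=0$, for smooth right-hand sides, or at much larger tolerances.

The constructions use the **summation order** of the verified program. Other orders and pairwise summation would need their own analysis.

Finally, Proposition 1 suggests that **correctly rounded row sums** may make symmetric solvers easier to verify. It would be useful to turn its energy function into a practical iteration bound.
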